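# Sequential Model Averaging for Quantile Regressions under All Smooth Tick-Exponential Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging quantile regressions under Kullback-Leibler loss requires choosing a member of the tick-exponential family, and under misspecification the best weights depend on that choice. This paper shows that, in sequential forecasting, the choice among smooth members can be avoided at no cost in rate. We assume that the $M$ candidate forecasts are polynomially bounded, that their averages are truncated to a fixed compact interval, and that the conditional density is bounded below on the range of these averages. Dependence, nonstationarity and misspecification are otherwise arbitrary. We construct one sequence of forecasts whose loss over $n$ periods exceeds that of the best weight vector in $[0,1]^M$ by at most $O_p(M\ln n)$. This holds simultaneously for all members whose generating function has a derivative bounded above, away from zero, and in the Sobolev norm of order $1/2$. For Sobolev order $\gamma<1/2$ there is an additional term $n^{(1-2\gamma)/(3-2\gamma)}$. Lower bounds for i.i.d. data give the minimax rate and show that the threshold $1/2$ is exact. The general rule takes time exponential in $M$; a polynomial-time version covers smoother members whose conditional loss is strongly convex. We also treat ultra-high dimensional candidate sets and conditional means.

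**Keywords:** Model averaging; Quantile regression; Kullback-Leibler loss; Omniprediction; Minimax rate

**JEL Classification:** C22, C52, C53.

## 1 Introduction

Conditional quantile forecasts guide decisions in risk management, macroeconomic policy and public health. Such a forecast is usually produced once and then read by users who attach different costs to its errors. The check loss of Koenker and Bassett (1978) is only one of the losses that the true quantile minimizes. Komunjer (2005) identified an infinite-dimensional family of valid quasi-likelihoods, the tick-exponential family, with one member for each increasing transformation of the response. The associated losses are essentially all the consistent scoring functions for a quantile (Gneiting, 2011).

When several models are available, averaging them protects against selecting a poor one. Weight choice has been studied for least squares by Hansen (2007), for Kullback-Leibler (KL) loss by Zhang et al. (2016), and for the check loss by Shan and Yang (2009), Lu and Su (2015) and Wang et al. (2023). Bao et al. (2023), the starting point of this paper, brought the tick-exponential family into this literature. For a given member and stationary mixing data, they obtain asymptotically optimal weights in $[0,1]^M$ when the oracle KL loss grows faster than $M\sqrt{np}$, where $p$ is the number of predictors.

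However, their procedure takes the member from prior information. Under misspecification, different members rank forecasts differently (Ehm et al., 2016; Patton, 2020), so weights that are optimal for one user can be inconsistent for another user's optimum. This raises the question whether one averaged forecast can serve all members, and at what price.

The closest answer comes from work on omniprediction (Gopalan et al., 2022; Okoroafor et al., 2025). Kim et al. (2026) construct quantile forecasts that compete with finitely many experts under all bounded proper losses. Their cumulative regret is of order $\sqrt n$, up to logarithms, for adversarial outcomes. This rate is too slow for the usual purpose of model averaging theory. As Xu et al. (2023) stress, the informative comparison removes the loss of the true quantile, and the oracle's remaining loss is $o(\sqrt n)$ in standard sieve problems.

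Faster rates are known in narrower settings. Wintenberger (2017) treats one convex loss. Chernov and Vovk (2009) treat finitely many mixable losses for binary outcomes. Luo et al. (2024) treat Lipschitz proper losses with constant forecasts as competitors.

A fast rate over the tick-exponential family faces three challenges. First, no single weight vector can attain it, nor can weights estimated from past observations alone. Second, the losses are generally nonconvex, so the usual gain from Jensen's inequality is unavailable. Third, a union bound over a Sobolev ball of members costs a power of $n$, whatever the order of the ball.

We address these challenges by letting the weights depend on the current candidate forecasts. The weights are chosen so that quantile violations are nearly uncorrelated with the increments of a Gaussian random transformation of the forecasts. The variance of these increments is then absorbed by the curvature of the conditional loss.

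For truncated forecasts and a conditional density bounded below on their range, this determines the exact price of serving all members. Consider members whose derivative is bounded above, away from zero, and in the Sobolev norm of order $\gamma\in[0,1/2]$. If $M\le n$ and the vector of candidate forecasts has $\ell_1$ norm at most one, the minimax simultaneous regret is of order

$$
M\ln(1+n/M)+n^{(1-2\gamma)/(3-2\gamma)}. \tag{1}
$$

The first term is already necessary for the check loss alone. Thus half a derivative makes simultaneous optimality free in rate. One rule attains (1) for every $\gamma$, without stationarity, mixing or moment conditions. Compared with Kim et al. (2026), we restrict the losses and the conditional density, and the regret falls from $\sqrt n$ to $\ln n$ for fixed $M$.

The construction borrows several tools. Choosing a forecast so that a test supermartingale cannot grow is defensive forecasting (Vovk et al., 2005; Chernov and Vovk, 2009), whose kernel form was applied to omniprediction by Dwork et al. (2025). Gaussian mixtures of supermartingales are standard (de la Peña et al., 2004). Our treatment of endpoints is related to the constraint reduction of Cutkosky and Orabona (2018). To our knowledge, the logarithmic bound over an infinite-dimensional family of quantile losses, the threshold and the rate (1) are new.

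Section 2 describes the framework and the rule. Section 3 states the upper and lower bounds. Section 4 treats ultra-high dimensional candidate sets, Section 5 gives two extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model Averaging Estimation

### 2.1 Model Framework

Fix $\tau\in(0,1)$ and a horizon $n\ge2$. The response $y_t$ is adapted to a filtration $\{\mathscr F_t\}$ and has conditional distribution function $F_t$ given $\mathscr F_{t-1}$. Write

$$
v(u,y)=\mathbf 1(y\le u)-\tau,\qquad e_t(u)=\mathbb E[v(u,y_t)\mid\mathscr F_{t-1}]=F_t(u)-\tau .
$$

Before $y_t$ is observed, $M$ candidate models supply an $\mathscr F_{t-1}$-measurable vector of forecasts $\widehat{\boldsymbol\mu}_t$. These may be quantile regressions of any dimension, refitted recursively or on rolling windows.

As in Bao et al. (2023), the weight space is $\mathcal W=[0,1]^M$. Averages are truncated to a fixed compact interval, which we take to be $[0,1]$; another interval changes only the constants. Define

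$$
\mu_t(\mathbf w)=\min\{1,\max\{0,\mathbf w^\top\widehat{\boldsymbol\mu}_t\}\},\qquad I_t=\{\mu_t(\mathbf w):\mathbf w\in\mathcal W\}.
$$

The set $I_t$ is a compact interval. Our forecast will be a point $\widehat q_t=\mu_t(\widehat{\mathbf w}_t)$ of $I_t$.

A *member* of the tick-exponential family is generated by a continuously differentiable increasing bijection $a$ of $\mathbb R$. Solving the normalizing constraints of the family gives the density

$$
f_a(y,\eta)=\tau(1-\tau)a'(y)\exp\{-\rho_\tau(a(y)-a(\eta))\},
$$

where $\rho_\tau(z)=z\{\tau-\mathbf 1(z\le0)\}$. Let $\mathrm{KL}_n(a,\mathbf w)$ be the sum over $t\le n$ of the KL divergences of $f_a(\cdot,\mu_t(\mathbf w))$ from the conditional law of $y_t$. Define $\mathrm{KL}_n(a,\widehat{\mathbf w})$ in the same way with $\widehat q_t$. Their difference is the *regret*

$$
R_n(a,\mathbf w)=\sum_{t=1}^n\int_{\mu_t(\mathbf w)}^{\widehat q_t}e_t(u)a'(u)\,du. \tag{2}
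$$

We take (2) as the definition, since it is finite even when the divergences are not. Replacing $e_t(u)$ by $v(u,y_t)$ gives the *realized regret*, a difference of log quasi-likelihoods.

With $q_t$ a true conditional $\tau$th quantile, the excess loss is

$$
\mathrm{EKL}_n(a,\mathbf w)=\sum_{t=1}^n\int_{q_t}^{\mu_t(\mathbf w)}e_t(u)a'(u)\,du\ \ge0,
$$

and $\mathrm{EKL}_n(a,\widehat{\mathbf w})=\mathrm{EKL}_n(a,\mathbf w)+R_n(a,\mathbf w)$.

**Remark 1.** If $q_t\in[0,1]$, truncation can only reduce the loss of a competitor, so our upper bounds also hold against untruncated averages. Our losses are out of sample, as in the empirical study of Bao et al. (2023), whereas their theorems concern full-sample fits.

### 2.2 Weight Choice Criterion

Let $\phi_1=1$ and $\phi_k(u)=\sqrt2\cos\{(k-1)\pi u\}$, $k\ge2$, be the cosine basis of $L^2[0,1]$. Smoothness is measured by the Sobolev norms

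$$
\|b\|_\gamma^2=\sum_{k\ge1}k^{2\gamma}\langle b,\phi_k\rangle^2 .
$$

They increase with $\gamma$, and for absolutely continuous $b$ the norm of order one is at most $\{\int_0^1(b^2+b'^2)\}^{1/2}$. For $\gamma\in[0,1/2]$ put

$$
\nu(\gamma)=\frac{1-2\gamma}{3-2\gamma},\qquad K_\gamma=\lceil n^{1/(3-2\gamma)}\rceil,\qquad r_n(\gamma)=\sum_{k\le K_\gamma}k^{-2\gamma}.
$$

Then $r_n(\gamma)\asymp n^{\nu(\gamma)}$ for each $\gamma<1/2$, and $r_n(1/2)\le1+\ln n$.

Choose a finite set $\mathcal W_0\subset\mathcal W$ with positive probabilities $p(\mathbf w)$, and let $J=\lceil\log_2n\rceil$. Let $\Theta$ consist of the triples $\theta=(\mathbf w,\gamma,\lambda)$ with

$$
\mathbf w\in\mathcal W_0,\qquad\gamma\in\{j/(2J):0\le j\le J\},\qquad\lambda\in\{2^{-j}:0\le j\le J\},
$$

and set $\pi(\theta)=p(\mathbf w)/(J+1)^2$. With i.i.d. standard normal $\xi_k$, independent of the data, define

$$
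Z_\theta(u)=\frac{\lambda}{\sqrt{r_n(\gamma)}}\sum_{k\ge1}k^{-\gamma}\xi_k\int_0^u\phi_k,\qquad D_{t\theta}=Z_\theta(\widehat q_t)-Z_\theta(\mu_t(\mathbf w)).
$$

Parseval's identity gives $\mathrm{var}\{Z_\theta(u)-Z_\theta(s)\}\le|u-s|$, so we may take $Z_\theta$ continuous.

For a set $T$ of periods and a vector $\mathbf h=(h_t)_{t\in T}$, let

$$
Q_\theta(T,\mathbf h)=\mathbb E_\xi\exp\Big\{\sum_{t\in T}\big(h_tD_{t\theta}-\tfrac12D_{t\theta}^2\big)\Big\}
=\frac{\exp\{\frac12\mathbf h^\top\Sigma(\mathbf I+\Sigma)^{-1}\mathbf h\}}{\det(\mathbf I+\Sigma)^{1/2}}, \tag{3}
$$

where $\Sigma$ is the covariance matrix of $(D_{t\theta})_{t\in T}$ given the data. Put $Q=\sum_\theta\pi(\theta)Q_\theta$.

The rule keeps a set $T_{t-1}$ of past periods and the centered violations $H_i=v(\widehat q_i,y_i)$. Let $Q_t(q,h)$ be the value of $Q$ on $T_{t-1}\cup\{t\}$ when the past entries are the $H_i$ and $(\widehat q_t,h_t)=(q,h)$. The weight choice criterion is the continuous function

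$$
G_t(q)=Q_t(q,1)-Q_t(q,-1),\qquad q\in I_t. \tag{4}
$$

### 2.3 Implementation Algorithm

**Algorithm 1.** Start with $T_0=\varnothing$. For $t=1,\dots,n$:

**Step 1.** Observe $\widehat{\boldsymbol\mu}_t$ and form $G_t$.

**Step 2.** If $G_t$ has a zero in $I_t$, let $\widehat q_t$ be the smallest one. Otherwise set $\widehat q_t=\max I_t$ if $G_t<0$, and $\widehat q_t=\min I_t$ if $G_t>0$. Take any $\widehat{\mathbf w}_t\in\mathcal W$ with $\mu_t(\widehat{\mathbf w}_t)=\widehat q_t$.

**Step 3.** Observe $y_t$. Set $T_t=T_{t-1}\cup\{t\}$ if $H_tG_t(\widehat q_t)\le0$, and $T_t=T_{t-1}$ otherwise.

**Remark 2.** By (3), the forecasts are deterministic functions of the data. The rule is not told the member, its smoothness or any density bound. One evaluation of $G_t$ involves $2|\mathcal W_0|(J+1)^2$ expressions of the form (3), each with a matrix of order at most $n$. The vector $\widehat{\mathbf w}_t$ is generally not unique, and our results concern the forecast it produces.

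### 2.4 Comparison with Weights Estimated from Past Data

The use of the current $\widehat{\boldsymbol\mu}_t$ in Step 2 is essential. Let $f=\tau(1-\tau)$. For $\beta\in[1/4,3/4]$, let $P_\beta$ be the law with density

$$
\tau-f\beta\ \text{ on }[-1,0),\qquad f\ \text{ on }[0,1],\qquad1-\tau-f(1-\beta)\ \text{ on }(1,2].
$$

Under $P_\beta$ we have $e_t(u)=f(u-\beta)$ on $[0,1]$.

**Proposition 1.** *Let $M=1$ and let $(\widehat\mu_t,y_t)$ be i.i.d., with $\widehat\mu_t$ uniform on $\{1/2,1\}$ and independent of $y_t\sim P_{1/2}$. Let $a_1(\eta)=\eta$ and $a_2(\eta)=\mathrm{sgn}(\eta)\ln(1+|\eta|)$. There are $w_1,w_2\in[0,1]$ and $c>0$ such that every rule computing $\widehat w_t$ from $(\widehat\mu_i,y_i)_{i<t}$ satisfies*

$$
\mathbb ER_n(a_1,w_1)+\mathbb ER_n(a_2,w_2)\ge cn .
$$

Up to scale, both members appear in Bao et al. (2023). In this example, minimizing any criterion over past observations gives linear regret for at least one of them.

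## 3 Asymptotic Theories

We use the following assumptions.

**Assumption 1.** *For some $f_0\in(0,1]$, almost surely, $e_t(u)-e_t(s)\ge f_0(u-s)$ for all $t\le n$ and all $s\le u$ in $I_t$.*

**Assumption 2.** *For a known $L\ge1$, which may depend on $n$, $\sum_{m=1}^M|\widehat\mu_t^{(m)}|\le L$ for all $t\le n$.*

**Remark 3** (Discussion of the assumptions). Assumption 1 holds if the conditional density is at least $f_0$ on the range of the averaged forecasts. It requires no upper bound or smoothness for the density and says nothing about the tails. Some such condition is needed, because regret of order $\sqrt n$ is otherwise unavoidable even for absolute loss (Cesa-Bianchi and Lugosi, 2006). The constant in Assumption 2 enters our bounds only logarithmically.

The first result holds for every data sequence.

**Lemma 1.** *Algorithm 1 satisfies $Q(T_n,\mathbf H)\le1$. Moreover, if $t\notin T_n$, then $H_t\{\widehat q_t-\mu_t(\mathbf w)\}\le0$ for all $\mathbf w\in\mathcal W$.*

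For a member $a$, write $\underline a=\min_{[0,1]}a'$, $\overline a=\max_{[0,1]}a'$ and $A_\gamma(a)=\max\{\overline a,\|a'\|_\gamma\}$. Throughout, $C$ denotes an absolute constant that may change from line to line. Our main oracle inequality is as follows.

**Theorem 1.** *Suppose Assumption 1 holds and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, the following bounds hold simultaneously for all $\mathbf w\in\mathcal W_0$.*

*(i) For all $\gamma\in[0,1/2]$ and all members with $\underline a>0$ and $A_\gamma(a)<\infty$,*

$$
R_n(a,\mathbf w)\le\frac{CA_\gamma(a)^2}{f_0\,\underline a}\Big\{\ln\frac1{\alpha p(\mathbf w)}+r_n(\gamma)\Big\}.
$$

*(ii) For all members,*

$$
R_n(a,\mathbf w)\le\frac{C\,\overline a}{f_0}\Big\{\ln\frac1{\alpha p(\mathbf w)}+n^{1/3}\Big\}.
$$

*The bounds in (i) also hold for the realized regret, simultaneously with probability at least $1-\alpha$.*

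Taking $p$ uniform on the $M$ unit vectors gives regret $O_p(\ln(Mn))$ against the best candidate, for every member whose derivative is positive and Lipschitz on $[0,1]$. One event covers all members, so the member may even be chosen after seeing the data.

To compete with all of $\mathcal W$, define for $B\ge2$

$$
\mathcal A_\gamma(B)=\{a:\ \underline a\ge1/B,\ A_\gamma(a)\le B\},\qquad d_n=M\ln(2+Ln/M).
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Take $p$ uniform on $\{0,1/N,\dots,1\}^M$ with $N=\lceil Ln/M\rceil$. For every $\gamma\in[0,1/2]$, $B\ge2$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\sup_{a\in\mathcal A_\gamma(B)}\ \sup_{\mathbf w\in\mathcal W}R_n(a,\mathbf w)\le C_1\{d_n+n^{\nu(\gamma)}+\ln(1/\alpha)\}, \tag{5}
$$

*where $C_1$ depends only on $(f_0,B,\gamma)$.*

*Let $\zeta_n$ be the infimum of $\mathrm{EKL}_n(a,\mathbf w)$ over $\mathcal A_\gamma(B)\times\mathcal W$. If $(f_0,B,\gamma)$ are fixed and $\{d_n+n^{\nu(\gamma)}\}/\zeta_n\to0$ in probability, then*

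$$
\sup_{a\in\mathcal A_\gamma(B)}\frac{\mathrm{EKL}_n(a,\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{EKL}_n(a,\mathbf w)}\le1+o_p(1).
$$

*The same statement holds with $\mathrm{KL}_n$ in place of $\mathrm{EKL}_n$ when the divergences are finite.*

Theorem 2 gives asymptotic optimality for all members of the class at once, each compared with its own best weights. For $\gamma=1/2$ and polynomially bounded candidate forecasts, the oracle loss need only grow faster than $M\ln n$. The conclusion is one-sided because time-varying weights can beat every fixed vector.

The next theorem shows that neither term of the rate can be reduced.

**Theorem 3.** *Let $\gamma\in[0,1/2]$ and $B\ge2$. Consider any rule, possibly randomized, that computes $\widehat q_t\in[0,1]$ from the past observations and $\widehat{\boldsymbol\mu}_t$. There are an i.i.d. process satisfying Assumptions 1 and 2 with $f_0=\tau(1-\tau)$ and $L=1$, a nonrandom $a\in\mathcal A_\gamma(B)$, and a nonrandom $\mathbf w\in\mathcal W$ such that*

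$$
\mathbb ER_n(a,\mathbf w)\ge C^{-1}f_0\{M\ln(1+n/M)+n^{\nu(\gamma)}\}.
$$

Integrating (5) over $\alpha$ and comparing with Theorem 3 shows that (1) is the minimax order of $\mathbb E\sup_{a,\mathbf w}R_n(a,\mathbf w)$. This holds for $M\le n$, $L=1$ and fixed $f_0\le\tau(1-\tau)$, $B$ and $\gamma$. For fixed $M$, the minimax regret is therefore logarithmic at $\gamma=1/2$ and polynomial at every smaller order.

## 4 Model Averaging for Ultra-High Dimensional Data

Bound (5) is uninformative when $M$ exceeds $n$. In that case we let $p$ favor weight vectors with few nonzero entries. Let $s(\mathbf w)$ be the number of such entries.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Take $N=\lceil Ln\rceil$ and $p(\mathbf w)\propto(MN)^{-s(\mathbf w)}$ on $\{0,1/N,\dots,1\}^M$. For every $\gamma\in[0,1/2]$, $B\ge2$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
R_n(a,\mathbf w)\le C_1\big[\{s(\mathbf w)+1\}\ln(2MLn)+n^{\nu(\gamma)}+\ln(1/\alpha)\big]
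$$

*for all $a\in\mathcal A_\gamma(B)$ and $\mathbf w\in\mathcal W$, where $C_1$ depends only on $(f_0,B,\gamma)$.*

The number of candidates enters only through its logarithm, and the sparsity level need not be known. There is no screening step, and hence no assumption that screening retains a nearly optimal weight vector.

## 5 Two Extensions

### 5.1 A Polynomial-Time Rule

The grids in Theorems 2 and 4 have exponentially many points. They can be avoided for members whose conditional loss is strongly convex.

Let $\kappa(u,s)=1+\min(u,s)$. This is the reproducing kernel of the norm $\|b\|_\kappa^2=b(0)^2+\int_0^1b'^2$. Put

$$
\mathbf z_t(q)=(q,\widehat{\boldsymbol\mu}_t^\top)^\top,\qquad\mathbf z_t=\mathbf z_t(\widehat q_t),\qquad\mathbf U_t=\mathbf I+\sum_{i\in T_t}\mathbf z_i\mathbf z_i^\top .
$$

**Algorithm 2.** Run Algorithm 1 with (4) replaced by

$$
G_t(q)=\sum_{i\in T_{t-1}}H_i\,\kappa(\widehat q_i,q)\,\mathbf z_i^\top\mathbf U_{t-1}^{-1}\mathbf z_t(q).
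$$

This function is continuous and piecewise quadratic with at most $t$ pieces. Each period therefore takes $O(M^2+nM)$ arithmetic operations, counting square roots.

**Theorem 5.** *Under Assumption 2, there is a random variable $\Xi_n\ge0$ with*

$$
\mathbb E\Xi_n\le4(M+1)\ln\Big\{1+\frac{n(1+L^2)}{M+1}\Big\}
$$

*such that Algorithm 2 satisfies*

$$
R_n(a,\mathbf w)\le\|a'\|_\kappa^2\,\Xi_n/c+c(M+1)/2
$$

*simultaneously for all $c>0$, members $a$ and $\mathbf w\in\mathcal W$ meeting two conditions:*

*(a) $\|a'\|_\kappa<\infty$, and $u\mapsto e_t(u)a'(u)-cu$ is nondecreasing on $I_t$ for all $t$;*

*(b) $\mathbf w^\top\widehat{\boldsymbol\mu}_t\in[0,1]$ for all $t$.*

Under Assumption 1, a twice continuously differentiable member satisfies (a) whenever

$$
f_0\,\underline a-\max_{[0,1]}|a''|\cdot\max_t\sup_{I_t}|e_t|\ge c .
$$

### 5.2 Conditional Mean Models

Now let $y_t\in[0,1]$, redefine $v(u,y)=u-y$, and let $q_t$ be the conditional mean. Then (2) is the regret for the quasi-likelihood of Wedderburn (1974) with variance function $1/a'$. Equivalently, it is the regret for a Bregman loss, which for binary outcomes is a proper scoring rule.

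**Theorem 6.** *In this setting Assumption 1 holds automatically with $f_0=1$, and the regret bounds of Theorems 1, 2, 4 and 5 remain valid. The bounds of Theorems 1, 2 and 4 also hold for the realized regret of every individual sequence, with $\alpha=1$. Theorem 3 remains valid with $f_0=1$ and binary outcomes.*

## 6 Conclusion

For truncated sequential forecasts and a conditional density bounded below on their range, one model average is optimal, up to the minimax remainder, under a whole Sobolev ball of nondegenerate tick-exponential likelihoods. The remainder has the order required by the check loss alone once $a'$ has half a derivative. Below that threshold, the additional cost is exactly of order $n^{(1-2\gamma)/(3-2\gamma)}$.

Three questions remain open here. We have no polynomial-time rule that competes with all of $\mathcal W$ for members with nonconvex conditional loss. The threshold for Hölder balls under i.i.d. sampling may differ from the Sobolev threshold. Finally, we have not optimized the dependence on $\tau$ and $f_0$, which matters for extreme quantiles.

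## Appendix

For given $a$ and $\mathbf w$, we write

$$
\delta_t=\widehat q_t-\mu_t(\mathbf w),\qquad g_t=a(\widehat q_t)-a(\mu_t(\mathbf w)),\qquad V=\sum_{t=1}^n\delta_t^2 .
$$

### Appendix A

This appendix shows that the single quantity $Q_\theta$ controls every member.

**Lemma A.1.** *Let $\theta=(\mathbf w,\gamma,\lambda)\in\Theta$, $r=r_n(\gamma)$ and $A_\gamma(a)\le A<\infty$. For every $T\subset\{1,\dots,n\}$ and every $\mathbf h$,*

$$
\frac\lambda A\sum_{t\in T}h_tg_t\le\ln Q_\theta(T,\mathbf h)+\frac52(\lambda^2V+r). \tag{A.1}
$$

*If $\gamma=0$, then also*

$$
\frac\lambda A\sum_{t\in T}h_tg_t\le\ln Q_\theta(T,\mathbf h)+\frac{\lambda^2}{2A^2}\sum_{t=1}^ng_t^2+4r. \tag{A.2}
$$

*Proof.* Let $c_{tk}=\int_{\mu_t(\mathbf w)}^{\widehat q_t}\phi_k$ and $\psi_{tk}=\lambda r^{-1/2}k^{-\gamma}c_{tk}$. Define $\Psi:\ell^2\to\mathbb R^T$ by $(\Psi\mathbf b)_t=\sum_k\psi_{tk}b_k$, so that $\Sigma=\Psi\Psi^*$. Maximizing a concave quadratic gives

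$$
\sup_{\mathbf b\in\ell^2}\Big\{\mathbf h^\top\Psi\mathbf b-\tfrac12\|\Psi\mathbf b\|^2-\tfrac12\|\mathbf b\|^2\Big\}
=\tfrac12\mathbf h^\top\Psi(\mathbf I+\Psi^*\Psi)^{-1}\Psi^*\mathbf h
=\tfrac12\mathbf h^\top\Sigma(\mathbf I+\Sigma)^{-1}\mathbf h .
$$

Take $b_k=r^{1/2}k^\gamma\langle a',\phi_k\rangle/A$. Then $\|\mathbf b\|^2\le r$, and $(\Psi\mathbf b)_t=\lambda g_t/A$ by Parseval's identity. Hence (3) yields

$$
\frac\lambda A\sum_{t\in T}h_tg_t\le\ln Q_\theta(T,\mathbf h)+\frac{\lambda^2}{2A^2}\sum_{t=1}^ng_t^2+\frac r2+\frac12\ln\det(\mathbf I+\Sigma). \tag{A.3}
$$

Direct integration gives $|c_{tk}|\le2\min(|\delta_t|,1/k)$. Put $K=K_\gamma$, and use the first bound for $k\le K$ and the second for $k>K$. This gives

$$
\ln\det(\mathbf I+\Sigma)\le\mathrm{tr}\,\Sigma\le\frac{4\lambda^2}r\big(rV+nK^{-1-2\gamma}\big)\le4\lambda^2(V+r).
$$

The last step uses $n\le K^{3-2\gamma}$ and $K^{1-2\gamma}\le r$. Since $|g_t|\le A|\delta_t|$ and $\lambda\le1$, (A.1) follows.

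If $\gamma=0$, then $r=\lceil n^{1/3}\rceil$, so $\sum_t\psi_{tk}^2\le4n/(rk^2)\le4r^2/k^2$. Restrict $\Psi$ to finitely many coordinates, apply $\det(\mathbf I+\Psi\Psi^*)=\det(\mathbf I+\Psi^*\Psi)$ and Hadamard's inequality, and pass to the limit. We obtain

$$
\ln\det(\mathbf I+\Sigma)\le\sum_{k\ge1}\ln(1+4r^2/k^2)\le\int_0^\infty\ln(1+4r^2/x^2)\,dx=2\pi r .
$$

Substituting this in (A.3) proves (A.2). □

### Appendix B

This appendix proves the results stated in the text.

**Proof of Proposition 1.** Let $\ell_j(w)=\mathbb E\int_{1/2}^{w\widehat\mu_t}f(u-\frac12)a_j'(u)\,du$, and let $w_j$ minimize $\ell_j$ on $[0,1]$. Differentiation gives

$$
\ell_j'(3/5)=\frac f{20}\{a_j'(3/5)-a_j'(3/10)\}.
$$

Thus $3/5$ is the unique minimizer of the strictly convex quadratic $\ell_1$, and it does not minimize $\ell_2$. The continuous function $\sum_j\{\ell_j(w)-\ell_j(w_j)\}$ therefore has a positive minimum $c$ on $[0,1]$. Since $\widehat w_t$ is independent of $\widehat\mu_t$, each period contributes at least $c$ in expectation. □

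**Proof of Lemma 1.** For real $d$ and $|h|\le1$, convexity in $h$ and the bound $\cosh d\le e^{d^2/2}$ give

$$
e^{hd-d^2/2}\le e^{-d^2/2}(\cosh d+h\sinh d)\le1+\frac h2\big(e^{d-d^2/2}-e^{-d-d^2/2}\big).
$$

Set $d=D_{t\theta}$, multiply by the exponential factor belonging to $T_{t-1}$, and average over $\xi$ and $\theta$. The result is

$$
Q_t(\widehat q_t,H_t)\le Q(T_{t-1},\mathbf H)+\tfrac12H_tG_t(\widehat q_t).
$$

By Step 3, $Q(T_t,\mathbf H)$ is nonincreasing in $t$, and it starts at one.

If $t\notin T_n$, then $H_tG_t(\widehat q_t)>0$. By Step 2, either $\widehat q_t=\max I_t$ and $H_t<0$, or $\widehat q_t=\min I_t$ and $H_t>0$. In both cases $H_t\delta_t\le0$. □

**Proof of Theorem 1.** *Step 1: curvature.* Write

$$
R_n(a,\mathbf w)=\sum_te_t(\widehat q_t)g_t-\sum_t\Gamma_t,\qquad
\Gamma_t=\int_{\mu_t(\mathbf w)}^{\widehat q_t}\{e_t(\widehat q_t)-e_t(u)\}a'(u)\,du .
$$

By Assumption 1, $\Gamma_t$ is at least $f_0$ times the integral of $|\widehat q_t-u|a'(u)$ over the interval between the two forecasts. Using either $a'\ge\underline a$ or $|\widehat q_t-u|\ge|a(\widehat q_t)-a(u)|/\overline a$, we get

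$$
\Gamma_t\ge\tfrac12f_0\,\underline a\,\delta_t^2\qquad\text{and}\qquad\Gamma_t\ge f_0g_t^2/(2\overline a). \tag{B.1}
$$

*Step 2: one event for all members.* Let $\varepsilon_t=e_t(\widehat q_t)-H_t$. Given $\mathscr F_{t-1}$, it has mean zero and lies in an interval of length two. For a fixed path of $Z_\theta$, the variable $D_{t\theta}$ is $\mathscr F_{t-1}$-measurable. Hoeffding's lemma therefore gives

$$
\mathbb E[\exp(\varepsilon_tD_{t\theta}-D_{t\theta}^2/2)\mid\mathscr F_{t-1}]\le1 .
$$

By iteration and Fubini's theorem, $\mathbb EQ(\{1,\dots,n\},\boldsymbol\varepsilon)\le1$. Hence the event $\Omega_\alpha=\{Q(\{1,\dots,n\},\boldsymbol\varepsilon)\le1/\alpha\}$ has probability at least $1-\alpha$. On this event, using Lemma 1 for the first inequality, every $\theta$ satisfies

$$
Q_\theta(T_n,\mathbf H)\le\frac1{\pi(\theta)},\qquad Q_\theta(\{1,\dots,n\},\boldsymbol\varepsilon)\le\frac1{\alpha\pi(\theta)}. \tag{B.2}
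$$

Since $g_t$ has the sign of $\delta_t$, Lemma 1 also gives

$$
\sum_te_t(\widehat q_t)g_t\le\sum_{t\in T_n}H_tg_t+\sum_t\varepsilon_tg_t. \tag{B.3}
$$

*Step 3: part (i).* Let $A=A_\gamma(a)$ and $\lambda_0=f_0\underline a/(10A)\le1$. If $\lambda_0<2^{-J}$, then $n<1/\lambda_0$, and the trivial bound $R_n\le An\le10A^2/(f_0\underline a)$ suffices. Otherwise choose a grid value $\lambda\in(\lambda_0/2,\lambda_0]$.

Let $\tilde\gamma$ be the largest grid value not exceeding $\gamma$. Then $A_{\tilde\gamma}(a)\le A$ and $K_{\tilde\gamma}\le K_\gamma\le n$. Also $k^{2(\gamma-\tilde\gamma)}\le n^{1/J}\le2$ for $k\le n$, so $r_n(\tilde\gamma)\le2r_n(\gamma)$.

Apply (A.1) with $\theta=(\mathbf w,\tilde\gamma,\lambda)$ to both sums in (B.3), and use (B.1) and (B.2). On $\Omega_\alpha$,

$$
R_n(a,\mathbf w)\le\frac A\lambda\Big\{2\ln\frac1{\pi(\theta)}+\ln\frac1\alpha+10r_n(\gamma)\Big\}+\Big(5A\lambda-\frac{f_0\underline a}2\Big)V .
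$$

The coefficient of $V$ is nonpositive, and $A/\lambda\le20A^2/(f_0\underline a)$. Finally, $r_n(\gamma)\ge\max\{1,(\ln n)/3\}$, so the term $2\ln(J+1)$ in $\ln\{1/\pi(\theta)\}$ is at most $Cr_n(\gamma)$. This proves (i).

*Step 4: part (ii).* Take $A=\overline a=A_0(a)$. If $f_0/2<2^{-J}$, the trivial bound again suffices. Otherwise choose a grid value $\lambda\in(f_0/4,f_0/2]$ and put $\theta=(\mathbf w,0,\lambda)$. Using (A.2) and the second bound in (B.1), on $\Omega_\alpha$,

$$
R_n(a,\mathbf w)\le\frac A\lambda\Big\{2\ln\frac1{\pi(\theta)}+\ln\frac1\alpha+8r_n(0)\Big\}+\frac{\lambda-f_0/2}A\sum_tg_t^2 .
$$

The last term is nonpositive and $r_n(0)\le2n^{1/3}$, which proves (ii).

*Step 5: realized regret.* Define

$$
Y_t=\int_{\mu_t(\mathbf w)}^{\widehat q_t}\{H_t-v(u,y_t)\}\,du\in[0,1],
$$

which does not depend on $a$. Since $v$ is nondecreasing in $u$, the realized regret is at most $\sum_{t\in T_n}H_tg_t-\underline a\sum_tY_t$.

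Assumption 1 gives $\mathbb E[Y_t\mid\mathscr F_{t-1}]\ge f_0\delta_t^2/2$. As $e^{-y}\le1-y/2$ on $[0,1]$, it follows that $\mathbb E\exp(f_0V/4-\sum_tY_t)\le1$. By Markov's inequality and a union bound, with probability at least $1-\alpha$,

$$
\sum_tY_t\ge\frac{f_0V}4-\ln\frac1{\alpha p(\mathbf w)}\qquad\text{for all }\mathbf w\in\mathcal W_0 .
$$

Bound $\sum_{t\in T_n}H_tg_t$ by (A.1) and Lemma 1, with $\theta$ as in Step 3. The resulting coefficient of $V$ is $5A\lambda/2-f_0\underline a/4\le0$. The other terms, and the case $\lambda_0<2^{-J}$, are bounded as before. □

**Proof of Theorem 2.** Round each coordinate of $\mathbf w$ down to the grid. Each $\mu_t(\mathbf w)$ moves by at most $L/N$. Since $|e_t|\le1$, the regret changes by at most $BnL/N\le BM\le2Bd_n$. On the grid, $\ln\{1/p(\mathbf w)\}=M\ln(N+1)\le d_n$.

For $\gamma<1/2$, $r_n(\gamma)$ is at most $n^{\nu(\gamma)}$ times a constant depending on $\gamma$. For $\gamma=1/2$, we have $r_n(\gamma)\le Cd_n$ because $d_n\ge\ln(1+n)$. Theorem 1(i) now gives (5). The ratio in the theorem is at most $1+\max\{0,\sup_{a,\mathbf w}R_n(a,\mathbf w)\}/\zeta_n$, which proves the remaining claims. □

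**Proof of Theorem 3.** We use two properties of the laws $P_\beta$, with $f=f_0$:

(P1) $e_t(u)=f(u-\beta)$ on $[0,1]$.

(P2) The Fisher information is at most 6, and $\mathrm{KL}(P_\beta\|P_{\tilde\beta})\le6(\beta-\tilde\beta)^2$.

To check (P2), note that the two outer intervals have masses at least $\tau/4$ and $(1-\tau)/4$. Both the Fisher information and $\chi^2(P_\beta\|P_{\tilde\beta})/(\beta-\tilde\beta)^2$ are thus at most $4f^2/\{\tau(1-\tau)\}\le1$. It suffices to prove the two terms of the lower bound separately.

*The first term.* Take $a(u)=u$. Let $\widehat{\boldsymbol\mu}_t$ be uniform on the $M$ unit vectors, and let $y_t\sim P_{w_m}$ when the $m$th is drawn. Give the $w_m$ independent priors with density $4\cos^2\{2\pi(w-\frac12)\}$ on $[1/4,3/4]$. This prior has Fisher information $16\pi^2$.

The first $t-1$ observations carry information at most $6(t-1)/M$ about $w_m$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the expected information plus the prior information. Applying it conditionally on the other coordinates gives

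$$
\mathbb E\{\widehat q_t-\mu_t(\mathbf w)\}^2\ge\frac1{6(t-1)/M+16\pi^2}\ge\frac M{160(t-1+M)} .
$$

By (P1), $R_n(a,\mathbf w)=fV/2$. Its expectation, averaged over the prior, is at least $fM\ln(1+n/M)/320$. Some fixed $\mathbf w$ therefore attains this bound.

*The second term.* Put

$$
K=\lfloor n^{\nu(\gamma)}\rfloor,\qquad d=\frac1{32}\sqrt{K/n},\qquad u_k=\frac12-4d(k-1),\quad k=1,\dots,K .
$$

Since $K\le n^{1/3}$, we have $4dK\le1/8$, so $u_k\in[3/8,1/2]$.

For $\boldsymbol\sigma\in\{-1,1\}^K$, define an i.i.d. process as follows. Draw $k$ uniformly, set $\widehat{\boldsymbol\mu}_t=(2u_k,0,\dots,0)^\top$, and draw $y_t\sim P_{u_k+2d\sigma_k}$.

Let $\omega(x)=\min\{1,(2-|x|)_+\}$ and $b(u)=\sum_k\sigma_k\,\omega\{(u-u_k)/d\}$. The supports of the summands have disjoint interiors. Thus $|b|\le1$, $\int b^2\le4dK$ and $\int b'^2=2K/d$. Hölder's inequality between the Sobolev orders zero and one gives

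$$
\|b\|_\gamma^2\le(4dK)^{1-\gamma}(4K/d)^\gamma=4Kd^{1-2\gamma}\le4\big(K^{3-2\gamma}/n^{1-2\gamma}\big)^{1/2}\le4 .
$$

Hence the two members with $a_\pm'=1\pm b/2$ belong to $\mathcal A_\gamma(2)$. Pair them with $\mathbf w_\pm=(\frac12\pm d,0,\dots,0)^\top$.

Consider a period in which $k$ is drawn, and measure each loss relative to that of the forecast $u_k$. The competitors forecast $u_k\pm x_k$, where $x_k=2u_kd\in[3d/4,d]$. Since $b=\sigma_k$ on $[u_k-d,u_k+d]$, their losses are

$$
f\,(1\pm\sigma_k/2)\,(x_k^2/2\mp2d\sigma_kx_k).
$$

The average over the two signs is $f(x_k^2/2-dx_k)\le-15fd^2/32$.

The rule issues the same forecast under both members, and $(a_+'+a_-')/2=1$. Its loss averaged over the two signs is therefore

$$
f\{(\widehat q_t-u_k)^2/2-2d\sigma_k(\widehat q_t-u_k)\}.
$$

Let $\boldsymbol\sigma$ be uniform, and let $m$ be the posterior mean of $\sigma_k$ given the first $t-1$ observations. Minimizing over $\widehat q_t$ shows that the expectation of the last display is at least $-2fd^2\,\mathbb Em^2$.

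Let $p_\pm$ be the densities of these observations given $\sigma_k=\pm1$. By (P2) and the joint convexity of KL divergence,

$$
\mathbb Em^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)\le\frac nK\,6(4d)^2<\frac1{10}.
$$

Summing over periods, the expected regret averaged over $\boldsymbol\sigma$ and the sign is at least

$$
nfd^2\Big(\frac{15}{32}-\frac15\Big)\ge\frac{fK}{4096}\ge\frac{f\,n^{\nu(\gamma)}}{8192}.
$$

Some fixed $\boldsymbol\sigma$ and sign attain this bound. □

**Proof of Theorem 4.** The normalizing constant of $p$ is $(1+1/M)^M\le e$. Hence $\ln\{1/p(\mathbf w)\}\le1+s(\mathbf w)\ln(MN)$ on the grid. Rounding down does not increase $s(\mathbf w)$ and changes the regret by at most $BnL/N\le B$. Apply Theorem 1(i), noting that $N\le2Ln$ and $r_n(1/2)\le C\ln(2MLn)$. □

**Proof of Theorem 5.** Let $\mathcal H$ be the Hilbert space with kernel $\kappa$. Define

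$$
\mathbf S_t=\sum_{i\in T_t}H_i\,\mathbf z_i\,\kappa(\widehat q_i,\cdot)\in\mathcal H^{M+1},\qquad\Phi_t=\|\mathbf U_t^{-1/2}\mathbf S_t\|^2 .
$$

Suppose $t\in T_n$. Expand the square, and use $\mathbf U_t\succeq\mathbf U_{t-1}$, $\kappa\le2$ and the Sherman-Morrison formula. This gives

$$
\Phi_t\le\Phi_{t-1}+\frac{2H_tG_t(\widehat q_t)}{1+\mathbf z_t^\top\mathbf U_{t-1}^{-1}\mathbf z_t}+2\mathbf z_t^\top\mathbf U_t^{-1}\mathbf z_t .
$$

The middle term is nonpositive by Step 3. Moreover,

$$
\mathbf z_t^\top\mathbf U_t^{-1}\mathbf z_t=1-\frac{\det\mathbf U_{t-1}}{\det\mathbf U_t}\le\ln\frac{\det\mathbf U_t}{\det\mathbf U_{t-1}} .
$$

Since $\|\mathbf z_t\|^2\le1+L^2$, we conclude that $\Phi_n\le2\ln\det\mathbf U_n\le2\Lambda$, where $\Lambda=(M+1)\ln\{1+n(1+L^2)/(M+1)\}$.

Define $\widetilde\Phi_n$ in the same way, using all periods and $\varepsilon_t=e_t(\widehat q_t)-H_t$ in place of $H_t$. The cross terms now have mean zero, and $\mathbb E[\varepsilon_t^2\mid\mathscr F_{t-1}]\le1$. Thus $\mathbb E\widetilde\Phi_n\le2\Lambda$. Set $\Xi_n=\Phi_n+\widetilde\Phi_n$.

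By (b), $\delta_t=\mathbf v^\top\mathbf z_t$ with $\mathbf v=(1,-\mathbf w^\top)^\top$, and $\|\mathbf v\|^2\le M+1$. The second assertion of Lemma 1 uses only Steps 2 and 3, so it holds for Algorithm 2. The reproducing property and the Cauchy-Schwarz inequality give

$$
\begin{aligned}
\sum_te_t(\widehat q_t)a'(\widehat q_t)\delta_t
&\le\sum_{t\in T_n}H_ta'(\widehat q_t)\delta_t+\sum_t\varepsilon_ta'(\widehat q_t)\delta_t\\
&\le\|a'\|_\kappa\big(\Phi_n^{1/2}+\widetilde\Phi_n^{1/2}\big)(M+1+V)^{1/2}\\
&\le\|a'\|_\kappa^2\,\Xi_n/c+c(M+1+V)/2 .
\end{aligned}
$$

By (a), $R_n(a,\mathbf w)$ is at most the left side minus $cV/2$. □

**Proof of Theorem 6.** Here $e_t(u)=u-\mathbb E[y_t\mid\mathscr F_{t-1}]$, so Assumption 1 holds with $f_0=1$. The proofs of the upper bounds on $R_n$ use no other property of $v$ than $|v|\le1$.

An individual sequence is a deterministic process, for which $R_n$ equals the realized regret and $\varepsilon_t=0$. Then $Q(\{1,\dots,n\},\boldsymbol\varepsilon)\le1$, so (B.2) holds with $\alpha=1$.

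For the lower bound, let $P_\beta$ be the Bernoulli law with mean $\beta$. Property (P1) holds with $f=1$. Property (P2) holds because $1/\{\beta(1-\beta)\}\le16/3$ on $[1/4,3/4]$. The proof of Theorem 3 therefore applies unchanged. □
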